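\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Minimax Regret and the Time Step in Continuous-Time Linear--Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous-time linear--quadratic reinforcement learning problem for which Huang, Jia and Zhou obtained regret $\tilde O(N^{3/4})$ in $N$ episodes. The volatility depends on state and control, and the learner observes and acts on a grid of step $\Delta$. For scalar controls and Gaussian policies, we determine the local minimax regret at a generic model up to constant factors, jointly in $N$ and $\Delta$. It is $\Delta^{-4}\log(1+\Delta^4\sqrt N)$ with two or more Brownian motions, and $\log N+\Delta^{-3}\log(1+\Delta^4\sqrt N)$ with one. The regret is thus logarithmic on every fixed fine grid, and refining the grid can make it polynomially larger. The powers of $\Delta$ arise because one drift parameter becomes identifiable in closed loop only through the fifth, respectively fourth, cumulant of a transition. We also find the optimal rates for polynomially decreasing steps. For the schedule of Huang, Jia and Zhou they are $\sqrt N$ and $\log N$, respectively.
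\end{abstract}

\section{Introduction}

Linear--quadratic (LQ) control is the usual first test of a theory of learning in control, because its optimal policies are explicit. When the control enters the volatility, as in portfolio selection, the problem is well posed even without a control cost \citep{CLZ,YZ}. When the coefficients are unknown, it is a basic case of the continuous-time reinforcement learning (RL) framework of \citet{WZZ}.

\citet{HJZ} study this problem with a scalar state. In episode $n$, their policy gradient algorithm samples Gaussian actions on a grid of step $T(n+1)^{-5/8}$ and holds each action until the next grid point. They prove a regret bound of order $N^{3/4}$ up to logarithms, and ask whether the gap to $\sqrt N$ comes from their method or from the diffusion model. \citet{HZ} obtain the same order with data-driven exploration. Neither paper gives a lower bound.

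For additive noise, the optimal rates are better understood. In discrete time, regret $\sqrt N$ is necessary when some change of the parameters moves the optimal gain but is invisible under optimal feedback \citep{SF,ZS}. \citet{Liu} shows that this criterion separates square-root from logarithmic local minimax regret. In continuous time, \citet{BGHZ} obtain nearly logarithmic regret under an identifiability condition, and \citet{STZ} obtain nearly square-root regret by exploring.

The time step has mostly been treated as a source of approximation error; see \citet{JOZ} for the error caused by holding sampled actions. The closest work on its role in regret is \citet{BHX}. They prove nearly logarithmic regret, uniformly in the step, for Euler models with constant covariance under an exploration condition.

This paper shows that, in the problem of \citet{HJZ}, the time step determines the optimal rate. Under continuous feedback $u=gx$, the drift $Ax+Bu$ reveals only $A+Bg$. Under a held action the ratio $u/x$ moves between grid points, which leaves a trace of $A$ in the law of the next observation. The unknown volatility coefficients can imitate most of this trace, and we compute how much remains.

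\paragraph{Main Contributions} We consider scalar controls, $m$ Brownian motions, and a small fixed ball around a generic model.
\begin{enumerate}
\item[(1)] We prove matching lower and upper bounds on the minimax regret of learners that use Gaussian policies:
\begin{center}
\begin{tabular}{lll}
\toprule
 & constant step $\Delta$ & steps of order $n^{-\kappa}$, $0<\kappa<1$\\
\midrule
$m\ge2$ & $\Delta^{-4}\log(1+\Delta^4\sqrt N)$ & $N^{\min\{\kappa,\,1/2\}}$\\
$m=1$ & $\log N+\Delta^{-3}\log(1+\Delta^4\sqrt N)$ & $\log N+N^{\min\{\kappa,\,1/2-\kappa\}}$\\
\bottomrule
\end{tabular}
\end{center}
The constants depend on neither $N$ nor $\Delta$. For the schedule of \citet{HJZ}, where $\kappa=5/8$, the optimal rate is $\sqrt N$ if $m\ge2$ and $\log N$ if $m=1$.
\item[(2)] For a constant step, the same rates hold for the regret of the executed actions against the best policy on the same grid. Logarithmic regret is therefore attainable at every sufficiently high frequency, but not uniformly in the frequency. If there is a terminal cost and $\Delta\asymp N^{-\kappa}$, the exponents are optimal among all non-anticipative learners.
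\item[(3)] We show that an optimally controlled transition carries Fisher information only $O(\Delta^5)$ in one parameter direction, or $O(\Delta^4)$ if $m=1$. A moment estimator attains the corresponding accuracy.
\end{enumerate}

Several ingredients have precedents. We bound information by regret and then apply the van Trees inequality, as do \citet{KZ} and \citet{ZS}. For $m=1$, the gain that cancels the volatility plays the role of the incumbent price in \citet{KZ}. \citet{SOS} use held inputs for closed-loop identification, but observe the output between input updates, which is not allowed here. \citet{AM} expand the information in a sampled diffusion in powers of the step, and our regularity argument follows \citet{Wat}.

Section 2 sets up the problem and Section 3 constructs an algorithm. Section 4 proves the regret bounds, Section 5 applies them to an example, and Section 6 concludes. The appendix proves the auxiliary lemmas.

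\section{Problem Formulation and Preliminaries}

\subsection{Stochastic LQ Control}

The scalar state $x$ and the scalar control $u$ satisfy
\begin{equation}\label{sde}
\dd x=(Ax+Bu)\,\dd t+(Cx+Du)^\top\dd W,\qquad x(0)=x_0\ne0,
\end{equation}
where $W$ is an $m$-dimensional Brownian motion, $C,D\in\R^m$ and $D\neq0$. The reward is $-\frac12\int_0^TQx(t)^2\dd t-\frac12Hx(T)^2$, with $Q,H\ge0$ and $Q+H>0$. The optimal feedback is $u=\phi^*x$, where
\[
\phi^*=-(B+C^\top D)/|D|^2
\]
minimizes $\mu(\phi)=2(A+B\phi)+|C+D\phi|^2$. As in \citet{HJZ}, the Gaussian policy $\mathcal N(\phi x,v)$ has the value
\begin{equation}\label{Jbar}
\bar J(\phi,v)=-\tfrac12\int_0^TQy(t)\,\dd t-\tfrac12Hy(T),\qquad y'=\mu(\phi)y+|D|^2v,\quad y(0)=x_0^2.
\end{equation}

We call a model \emph{generic} if $\phi^*\ne0$, $C^\top(C+D\phi^*)\ne0$ and, when $m\ge2$, the vectors $C$ and $D$ are linearly independent. These conditions exclude a set of Lebesgue measure zero.

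If $m=1$, the unknown parameter is $\theta=(A,B,C,D)$, of dimension $d=4$. If $m\ge2$, a rotation of $W$ gives $C=(C_1,C_2,0,\dots,0)$ and $D=(D_1,0,\dots,0)$ with $C_2,D_1>0$. We then take $\theta=(A,B,C_1,C_2,D_1)$ and $d=5$.

\subsection{Learning on a Time Grid}

An episode with step $\Delta$ has $K=\lfloor T/\Delta\rfloor$ transitions. The action $u_k$ is held on $[k\Delta,(k+1)\Delta)$, and only the states $x_k=x(k\Delta)$ are observed. By linearity,
\[
x_{k+1}=\xi_kx_k+\eta_ku_k,
\]
where the pairs $(\xi_k,\eta_k)$ are i.i.d. Before episode $n$, a \emph{Gaussian learner} chooses $(\phi_n,v_n)\in\R\times[0,\infty)$ by any measurable, possibly randomized, rule based on the past. It then plays $u_k=\phi_nx_k+\sqrt{v_n}\,\zeta_k$ with independent standard normal $\zeta_k$. We consider two protocols.
\begin{enumerate}
\item[(F)] \emph{Fixed step.} All episodes use the same step $\Delta=T/K\le\Delta_0$.
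\item[(S)] \emph{Scheduled steps.} For a given $\kappa\in(0,1)$, the learner chooses the step of episode $n$ in $[\delta_n/4,\delta_n]$, where $\delta_n=T(n+1)^{-\kappa}$.
\end{enumerate}
The algorithm of \citet{HJZ} is a Gaussian learner under (S) with $\kappa=5/8$. Their regret is
\[
\Reg_N=\sum_{n=1}^N\E\bigl[\bar J(\phi^*,0)-\bar J(\phi_n,v_n)\bigr].
\]

Under (F) we also consider the reward collected on the grid, $-\frac12\sum_{k=1}^KQx_k^2\Delta-\frac12Hx_K^2$, and denote its expectation by $\bar J_\Delta(\phi,v)$. By Lemma \ref{loss}, the best non-anticipative control for this reward is $u_k=\phi^*_\Delta x_k$ with $\phi_\Delta^*=-\E[\xi\eta]/\E[\eta^2]$. We put
\[
\Reg_N^\Delta=\sum_{n=1}^N\E\bigl[\bar J_\Delta(\phi_\Delta^*,0)-\bar J_\Delta(\phi_n,v_n)\bigr].
\]
Both criteria measure the cost of learning. Neither charges for the gap between the best held control and the best continuous control. To treat them together, let $\phi^\circ$ stand for $\phi^*$ in the first case and for $\phi^*_\Delta$ in the second.

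Fix a generic $\theta_0$. The learner knows that $\theta$ lies in a closed ball $\Theta$ centered at $\theta_0$. Let $\Phi$ be a compact interval centered at $\phi^*(\theta_0)$. We take $\Phi$, then $\Theta$, then $\Delta_0\le1$ small enough to meet finitely many conditions that hold by continuity. In particular, $\Phi$ has length at most $1$, its middle half contains every $\phi^\circ(\theta)$, and $g\,C^\top(C+Dg)\ne0$ for $(\theta,g)\in\Theta\times\Phi$. These choices, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $N$, the step, the learner or $\theta\in\Theta$.

For a step $\Delta$ we write $\eps=\sqrt\Delta$ and
\begin{equation}\label{scales}
d_*=\begin{cases}d&\text{under (F)},\\2&\text{under (S)},\end{cases}\qquad
\iota=\Delta^{d_*-1},\qquad
\tau=\begin{cases}1&\text{if }m\ge2,\\\Delta&\text{if }m=1.\end{cases}
\end{equation}
It will turn out that an optimally controlled episode yields information $\iota$ in the hardest direction, while one unit of regret buys information $\tau^{-2}$.

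\subsection{Cumulants of One Transition}

Under a deterministic gain $g$, the ratios $x_{k+1}/x_k$ are i.i.d. copies of $X_g=\xi+g\eta$. They are well defined, because $X_g$ either has a density or equals $1$ (Appendix \ref{smooth}). We have $X_g=1+Z(\Delta)$, where $Z(0)=0$ and $Z$ has drift $a+bZ$ and squared volatility $q_0+q_1Z+q_2Z^2$, with
\[
a=A+Bg,\quad b=A,\quad q_0=|C+Dg|^2,\quad q_1=2C^\top(C+Dg),\quad q_2=|C|^2.
\]
Thus $Z$ is a diffusion of Pearson type \citep{FS}. The Cauchy--Schwarz inequality gives $q_1^2\le4q_0q_2$, with equality if $m=1$.

Let $\chi_j(t)$ be the $j$th cumulant of $Z(t)$. Define $c_j=c_j(\theta,g,\Delta)$ by $c_1=\chi_1(\Delta)/\Delta$ and $c_j=\chi_j(\Delta)/\Delta^{j-1}$ for $j\ge2$. Then
\begin{equation}\label{cumY}
Y_g=(X_g-1)/\eps\quad\text{has cumulants}\quad \eps c_1,\ c_2,\ \eps c_3,\ \dots,\ \eps^{j-2}c_j,\ \dots
\end{equation}

\begin{lemma}\label{cum}
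Each $c_j$ is smooth in $(\theta,g,\Delta)$, including at $\Delta=0$, where $c_1=a$. For $j\ge2$ there are polynomials $\gamma_j,\beta_j,r_j$ such that, with $q=(q_0,q_1,q_2)$,
\[
c_j=\gamma_j(q)+\Delta\bigl(b\,\beta_j(q)+r_j(a,q)\bigr)+O(\Delta^2).
\]
Moreover, $\gamma_2=\beta_2=q_0$ and
\begin{align*}
\gamma_3&=\tfrac32q_0q_1,&\gamma_4&=3q_0q_1^2+4q_0^2q_2,&\gamma_5&=\tfrac{15}2q_0q_1^3+\tfrac{65}2q_0^2q_1q_2,\\
\beta_3&=\tfrac52q_0q_1,&\beta_4&=\tfrac{27}4q_0q_1^2+10q_0^2q_2,&\beta_5&=21q_0q_1^3+\tfrac{201}2q_0^2q_1q_2.
\end{align*}
\end{lemma}

The proof is in Appendix \ref{cumproof}. As a first consequence, $(\E X_g^2-1)/\Delta=2c_1+c_2+\Delta c_1^2$ is a quadratic in $g$ with smooth coefficients, and it equals $\mu(g)$ at $\Delta=0$. Its minimizer $\phi^*_\Delta$ is therefore smooth in $(\theta,\Delta)$, with $\phi^*_0=\phi^*$. Also $\E\eta^2\asymp\Delta$.

\section{An RL Algorithm}

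The algorithm uses two estimators. One needs only the data produced by the current gain. The other pays for a few episodes at other gains.

\subsection{Identification from One Gain}

The leading terms $\gamma_j$ do not contain $b$. To recover $b$ we cancel them. Define
\[
G=\frac1\Delta\times\begin{cases}
12c_2^2c_5-65c_2c_3c_4+60c_3^3&\text{under (F), if }m\ge2,\\
9c_2c_4-16c_3^2&\text{under (F), if }m=1,\\
c_2(\theta,g,\Delta)-c_2(\theta,g,\Delta/2)&\text{under (S)},
\end{cases}
\]
and $\Psi=(c_1,\dots,c_{d-1},G)$. Let $M(\theta)$ be the vector of the first $d$ moments of $Y_g$. Under (S), it contains these moments for both steps $\Delta$ and $\Delta/2$.

\begin{lemma}\label{chart}
The map $\Psi$ is smooth on $\Theta\times\Phi\times[0,\Delta_0]$, and $\partial_\theta\Psi$ is invertible there. For $\theta,\theta'\in\Theta$, $g\in\Phi$ and $0<\Delta\le\Delta_0$,
\begin{equation}\label{stab}
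|\theta-\theta'|\lesssim\eps^{-d_*}|M(\theta)-M(\theta')|.
\end{equation}
\end{lemma}

\begin{proof}
Substituting the $\gamma_j$, and using $q_1^2=4q_0q_2$ when $m=1$, shows that each numerator of $G$ vanishes identically at $\Delta=0$. Hence $G$ is smooth.

Since $g\ne0$ and $q_0>0$, the variables $(a,q_0,\dots,q_{d-3},b)$ are local coordinates for $\theta$. In these coordinates the Jacobian of $\Psi$ at $\Delta=0$ is triangular. Its diagonal consists of $1,1,\frac32q_0$, then $4q_0^2$ if $d=5$, and finally $\partial_bG$. By Lemma \ref{cum}, the last entry equals, in the three cases,
\[
q_0^3q_1\bigl(\tfrac{51}8q_1^2-29q_0q_2\bigr),\qquad-\tfrac34q_0^2q_1^2,\qquad\tfrac12q_0.
\]
All three are nonzero, because $q_1\neq0$ and $\frac{51}8q_1^2\le\frac{51}2q_0q_2<29q_0q_2$.

Let $J_0$ be $\partial_\theta\Psi$ at $(\theta_0,\phi^*(\theta_0),0)$. On a small enough domain, $\|\partial_\theta\Psi-J_0\|\le1/(2\|J_0^{-1}\|)$. Integration along a segment then gives $|\theta-\theta'|\lesssim|\Psi(\theta)-\Psi(\theta')|$.

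Cumulants are polynomials in the moments, which are bounded. By \eqref{cumY}, the increments of $c_1$ and of $c_j$, $2\le j\le d$, are therefore at most constant multiples of $\eps^{-1}$ and $\eps^{2-j}$ times $|M(\theta)-M(\theta')|$. For $G$ the factor is $\eps^{-d}$ under (F) and $\eps^{-2}$ under (S). As $d-1\le4$, no other component of $\Psi$ has a larger factor.
\end{proof}

The \emph{passive estimator} uses $n$ episodes at a gain $g\in\Phi$. Under (S), half of them have step $\Delta$ and half have step $\Delta/2$. It computes the empirical moments $\hat M$ and returns a measurable minimizer $\hat\theta$ of $|M(\cdot)-\hat M|$ over $\Theta$.

\subsection{Probing}

The function $g\mapsto c_1$ is affine, and $V(g):=c_2=\operatorname{Var}(X_g)/\Delta$ is quadratic. Let $\Gamma(\theta)\in\R^5$ list their coefficients. At $\Delta=0$ it is $(A,B,|C|^2,2C^\top D,|D|^2)$, which has an injective differential. As above, it follows that
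\begin{equation}\label{stab2}
|\theta-\theta'|\lesssim|\Gamma(\theta)-\Gamma(\theta')|.
\end{equation}

The \emph{probing estimator} uses $n$ episodes with step $\Delta$. It selects a gain $\psi$, spends $L=\lceil\tau\sqrt n\rceil$ episodes at each of $\psi$ and $\psi+\tau$, and spends the rest at $g\in\Phi$. It forms $\hat\Gamma$ by interpolating the empirical values of $c_1$ at $g,\psi$ and those of $V$ at $g,\psi,\psi+\tau$. It returns a measurable minimizer of $|\Gamma(\cdot)-\hat\Gamma|$ over $\Theta$.

If $m\ge2$, we take $\psi=1+\max\Phi$. If $m=1$, we look for a gain that almost cancels the noise. Write $V(g)=V_0+V_1g+V_2g^2$, with minimizer $g_\Delta=-V_1/(2V_2)=-C/D+O(\Delta)$. By genericity, all the $g_\Delta$ lie in a compact interval $\Phi'$ whose distance from $\Phi$ is at least $2\Delta_0$. We spend five of the $n$ episodes as follows.
\begin{enumerate}
\item[(i)] Play one episode at each of the gains $-1,0,1$, and interpolate the empirical values of $V$ to get $\tilde V_1$ and $\tilde V_2$. Project $\tilde V_2$ onto a fixed compact subinterval of $(0,\infty)$ that contains all possible $V_2$. Let $\tilde g$ be the projection of $-\tilde V_1/(2\tilde V_2)$ onto $\Phi'$.
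\item[(ii)] Play one episode at each of $\tilde g\pm\eps$, obtaining empirical values $\hat V_\pm$. Let $\psi$ be the projection of $\tilde g-(\hat V_+-\hat V_-)/(4\eps\tilde V_2)$ onto $\Phi'$.
\end{enumerate}

\subsection{The Algorithm}\label{algo}

For $n=1,2,4,\dots$, the block of length $n$ consists of episodes $n,\dots,2n-1$. Its step is the given $\Delta$ under (F), and $\Delta=T(2n)^{-\kappa}$ under (S). In the latter case both $\Delta$ and $\Delta/2$ are admissible throughout the block. All policies have $v=0$.

Set $\hat\theta=\theta_0$, and play $\phi^*(\theta_0)$ in the boundedly many blocks with $n<64$ or $\Delta>\Delta_0$. In each later block:
\begin{enumerate}
\item Set $g=\phi^\circ(\hat\theta)$.
\item Run the passive estimator if $\tau\sqrt n\ge1/\iota$, and the probing estimator otherwise.
\item Replace $\hat\theta$ by the output.
\end{enumerate}
The algorithm does not use $N$. Under (F) we have $\iota\tau=\Delta^4$, so it stops exploring after about $\Delta^{-8}$ episodes.

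\section{Regret Analysis}

We first bound the estimation error of the algorithm, and then the information available to any learner. The regret bounds follow from these two estimates.

\subsection{Estimation Error}

\begin{theorem}\label{est}
Consider a block of length $n\ge64$ and step $\Delta\le\Delta_0$, and let $\rho_n=1+\min\{\tau\sqrt n,1/\iota\}$. Given the past, the output satisfies $\E|\hat\theta-\theta|^2\lesssim\rho_n/n$. At most $7\rho_n$ episodes of the block use a gain other than $g$.
\end{theorem}

\begin{proof}
The passive estimator has of the order of $n/\Delta$ independent observations with bounded moments. Since $|M(\hat\theta)-M(\theta)|\le2|\hat M-M(\theta)|$, inequality \eqref{stab} gives
\[
\E|\hat\theta-\theta|^2\lesssim\Delta^{-d_*}\cdot\Delta/n=1/(n\iota)\le\rho_n/n.
\]

The probing estimator uses at most $2L+5\le\min\{7\rho_n,n/2\}$ episodes away from $g$. For a bounded gain $g'$ put $s(g')=|C+Dg'|+\Delta$. By \eqref{moment} and the Marcinkiewicz--Zygmund inequality, $L'$ episodes at $g'$ give, for every fixed $p\ge2$,
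\begin{equation}\label{errors}
\|\hat c_1-c_1\|_p\lesssim s(g')/\sqrt{L'},\qquad\|\hat V-V\|_p\lesssim\eps\,s(g')^2/\sqrt{L'}.
\end{equation}

We claim that $\|s(\psi)\|_4\lesssim\tau$. This is clear for $m\ge2$. For $m=1$, \eqref{errors} gives $\|\tilde V_2-V_2\|_8+\|\tilde g-g_\Delta\|_8\lesssim\eps$. Applied conditionally on $\tilde g$, it then gives $\|\hat V_\pm-V(\tilde g\pm\eps)\|_4\lesssim\eps^3$. Since $V(\tilde g+\eps)-V(\tilde g-\eps)=4\eps V_2(\tilde g-g_\Delta)$, we obtain
\[
\|\psi-g_\Delta\|_4\lesssim\bigl\|(\tilde g-g_\Delta)(1-V_2/\tilde V_2)\bigr\|_4+\eps^2\lesssim\Delta,
\]
which proves the claim.

The node $g$ is bounded away from $\psi$ and $\psi+\tau$. Interpolation therefore multiplies the errors in $\hat V(\psi)$ and $\hat V(\psi+\tau)$ by $O(1/\tau)$, and all other errors by $O(1)$. Conditioning on $\psi$ and using \eqref{errors},
\[
\E|\hat\Gamma-\Gamma(\theta)|^2\lesssim\frac1n+\frac{\E\bigl[s(\psi)^2+\tau^{-2}(s(\psi)+\tau)^4\bigr]}{L}\lesssim\frac1n+\frac{\tau^2}L\le\frac{\rho_n}n.
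\]
The result follows from \eqref{stab2}.
\end{proof}

\subsection{Fisher Information}

Under (F), define the vector field
\[
w(\theta)=\bigl[\partial_\theta\Psi(\theta,g,\Delta)\bigr]^{-1}(0,\dots,0,1)^\top\quad\text{evaluated at }g=\phi^\circ(\theta).
\]
It is smooth in $(\theta,\Delta)$. Under (S), use the same formula with $\Delta=0$, so that one field serves all episodes. We write $\partial_w$, or a dot, for the derivative in $\theta$ along $w$, with states, actions and gains held fixed.

At $\Delta=0$, the triangular form of the Jacobian shows that $w$ leaves $a$ and $q$ fixed. Thus $\dot C=\dot D=0$ and $\dot A=-\phi^*\dot B$. Since $w\ne0$, we get $\dot B\ne0$ and $\partial_w\phi^*=-\dot B/|D|^2\ne0$. By smoothness, under either protocol,
\begin{equation}\label{w}
|w|\lesssim1,\qquad|\dot C|+|\dot D|\lesssim\Delta,\qquad|\partial_w\phi^\circ|\gtrsim1.
\end{equation}
For $m=1$ we also use the field $\tilde w=(C,D,0,0)$. It satisfies $\partial_{\tilde w}\phi^*=-1/D$, and hence $|\partial_{\tilde w}\phi^\circ|\gtrsim1$.

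Let $\Theta'=\Theta$ if $m\ge2$. If $m=1$, let $\Theta'\subset\Theta$ be a fixed closed ball on which $AD\ne BC$. Denote by $I_w(x,u)$ the Fisher information, in direction $w$, of the law of $x_{k+1}$ given $(x_k,u_k)=(x,u)$.

\begin{theorem}\label{info}
For $\theta\in\Theta'$, $x\ne0$, $u\in\R$ and every admissible step $\Delta$,
\begin{equation}\label{infobound}
I_w(x,u)\lesssim\Delta\iota+\Delta\tau^{-2}\min\{1,(u/x-\phi^\circ)^2\}.
\end{equation}
If $m=1$, then also $I_{\tilde w}(x,u)\lesssim\Delta$.
\end{theorem}

\begin{proof}
We use the family $F_\lambda$ of Appendix \ref{smooth} and its densities $p_\lambda$. By Lemma \ref{density}, $\lambda\mapsto\sqrt{p_\lambda}$ is a smooth map into $L^2(\R)$. By homogeneity, the information depends only on $u/x$.

\emph{Step 1: all actions.} Normalize $x^2+u^2=1$, and put $\alpha=Ax+Bu$ and $\sigma=Cx+Du$. In the representation \eqref{rep}, take $\omega=|\sigma|+\Delta|\alpha|$, frozen at the point where we differentiate. Then $\omega\gtrsim\tau$. This follows from the linear independence of $C$ and $D$ if $m\ge2$, and from $AD\ne BC$ if $m=1$.

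We have $|\lambda_3|+|\lambda_4|/|C|=1$, so $(\lambda_1,\dots,\lambda_4)$ stays in a compact set on which Lemma \ref{density} applies. The information matrix does not depend on the location parameter $\lambda_0$. Hence the square root of the information in any bounded direction is at most a constant times
\[
|\dot\lambda|\lesssim\eps+\frac{\eps|\dot\alpha|+|\dot\sigma|}{\omega}+|\dot C|.
\]
By \eqref{w}, this gives $I_w\lesssim\Delta\tau^{-2}$, which proves \eqref{infobound} when $u/x\notin\Phi$. Along $\tilde w$ we have $\dot\alpha=\sigma$ and $\dot\sigma=\dot C=0$, so $I_{\tilde w}\lesssim\Delta$.

\emph{Step 2: reduction to the optimal gain.} For $g\in\Phi$, let $p_\eps$ be the density of $Y_g$, and put $S(\theta,g,\eps)=\partial_w\sqrt{p_\eps}$. Then $I_w(1,g)=4\|S\|_{L^2}^2$. Now take $\omega=1$ in \eqref{rep}. Since $C+Dg\ne0$, the $L^2$-valued map $S$ is smooth, including at $\eps=0$.

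At $\eps=0$, the density $p_0$ is that of $\mathcal N(0,|C+Dg|^2)$, and $w$ does not move $C$ or $D$. So $S(\theta,g,0)=0$ for all $g$, and therefore
\[
\|S(\theta,g,\eps)-S(\theta,\phi^\circ,\eps)\|_{L^2}\lesssim\eps|g-\phi^\circ|.
\]
It remains to prove that $S_\eps:=S(\theta,\phi^\circ,\eps)$ has norm $O(\eps^{d_*})$.

\emph{Step 3: moments.} Let $g=\phi^\circ$. At $\Delta=0$, every $c_j$ depends only on $(a,q)$, so $\partial_wc_j=O(\Delta)$ for each $j$. By \eqref{cumY}, the derivative of the $j$th cumulant of $Y_g$ is $O(\eps^3)$ for $j=1$ and $O(\eps^j)$ for $j\ge2$. Under (F) it vanishes for $j<d$, by the definition of $w$. Moments are polynomials in cumulants, so under either protocol
\begin{equation}\label{momentderiv}
2\bigl\langle y^j\sqrt{p_\eps},S_\eps\bigr\rangle=\partial_w\E Y_g^j=O(\eps^{d_*})\qquad\text{for each }j\ge0.
\end{equation}
To justify the equality, note that $y^j\sqrt{p}$ is bounded in $L^2$ and $\sqrt p$ is continuous in $L^2$. Hence $y^j\sqrt p$ is weakly continuous in the parameters. Now write $p'-p=(\sqrt{p'}+\sqrt p)(\sqrt{p'}-\sqrt p)$ in the difference quotient.

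\emph{Step 4: from moments to densities.} Suppose that the first nonzero term in the Taylor expansion of $S_\eps$ is $\eps^kf$, with $k<d_*$ and $f\in L^2$. Divide \eqref{momentderiv} by $\eps^k$ and let $\eps\to0$. This gives $\langle y^j\sqrt{p_0},f\rangle=0$ for all $j$. Since $p_0$ is Gaussian and the Hermite functions are complete, $f=0$, a contradiction.

All Taylor coefficients of order below $d_*$ therefore vanish, for every $\theta$. The remainder is $O(\eps^{d_*})$, uniformly by smoothness and compactness.
\end{proof}

\subsection{Regret Bounds}

\begin{theorem}\label{main}
Let $\theta_0$ be generic, and let $\Theta$ and $\Delta_0$ be sufficiently small. Take the infima below over all Gaussian learners, and let $N\ge2$.
\begin{enumerate}
\item[(a)] Under (F), uniformly in $\Delta\le\Delta_0$,
\[
\inf\sup_{\theta\in\Theta}\Reg_N\asymp\inf\sup_{\theta\in\Theta}\Reg_N^\Delta\asymp
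\begin{cases}
\Delta^{-4}\log(1+\Delta^4\sqrt N)&\text{if }m\ge2,\\
\log N+\Delta^{-3}\log(1+\Delta^4\sqrt N)&\text{if }m=1.
\end{cases}
\]
\item[(b)] Under (S),
\[
\inf\sup_{\theta\in\Theta}\Reg_N\asymp
\begin{cases}
N^{\min\{\kappa,\,1/2\}}&\text{if }m\ge2,\\
\log N+N^{\min\{\kappa,\,1/2-\kappa\}}&\text{if }m=1.
\end{cases}
\]
\end{enumerate}
The algorithm of Section \ref{algo} attains the upper bounds.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} All gains used by the algorithm are bounded, and $\phi^\circ$ is Lipschitz in $\theta$. By Lemma \ref{loss} and Theorem \ref{est}, a block of length $n$ has regret $O(\rho_n+\rho_{n/2})$. The exceptions are boundedly many initial episodes. The total regret is thus at most a constant times
\[
\log N+\sum_{n=2^j\le N}\min\{\tau\sqrt n,1/\iota\}.
\]
Under (F), the sum equals $\iota^{-1}\sum_{2^j\le N}\min\{\Delta^42^{j/2},1\}\lesssim\iota^{-1}\log(1+\Delta^4\sqrt N)$. For $m\ge2$ this bound absorbs $\log N$, because $\Delta^{-4}\log(1+\Delta^4\sqrt N)\ge\log(1+\sqrt N)$.

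Under (S), the summand has order $n^{\min\{\kappa,1/2\}}$ if $m\ge2$, and order $n^{\min\{\kappa,1/2-\kappa\}}$ if $m=1$. Summing over dyadic $n$ gives the claim.

\emph{Lower bounds.} We use the van Trees inequality \citep{GL}. Suppose that the data have a density that is absolutely continuous in $h\in[-h_0,h_0]$, with centered score and Fisher information $\mathcal I(h)$. Let $h$ have an absolutely continuous prior density $\pi$ that vanishes at $\pm h_0$. Then, for every $C^1$ function $\varphi$ and every estimator $\hat\varphi$,
\begin{equation}\label{vT}
\E(\hat\varphi-\varphi(h))^2\ge\frac{(\E\varphi'(h))^2}{\E\,\mathcal I(h)+\int\pi'^2/\pi}.
\end{equation}

Let $\theta(h)$ be the integral curve of $w$ through the center of $\Theta'$. By \eqref{w}, it stays in $\Theta'$ on an interval $[-h_0,h_0]$ that does not depend on $\Delta$. The derivative of $\varphi(h)=\phi^\circ(\theta(h))$ has constant sign and is bounded away from zero. Fix a smooth prior on this interval that vanishes at the endpoints and has $\int\pi'^2/\pi<\infty$.

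Include the learner's random seed, and the variables $\zeta_k$, in the data. The likelihood is then a product of transition densities, each smooth in $h$ by Lemma \ref{density}. Their scores are martingale differences, so the information is the expected sum of the terms $I_w(x_k,u_k)$. For an episode, define
\begin{equation}\label{L}
\mathcal L=\Delta\sum_{k<K}\min\{1,(u_k/x_k-\phi^\circ)^2\}.
\end{equation}
Let $\mathcal L_i$ be its value in episode $i$. Let $\iota_i$ and $\tau_i$ be the scales \eqref{scales} at step $\Delta$ under (F), and at step $\delta_i$ under (S). By Theorem \ref{info}, the information in the first $n$ episodes satisfies
\begin{equation}\label{total}
\E\,\mathcal I_n(h)\lesssim\sum_{i\le n}\bigl(\iota_i+\tau_i^{-2}\,\E\mathcal L_i\bigr).
\end{equation}

Let $\ell_n$ be the regret of episode $n$ averaged over the prior, and let $R=\sum_{n\le N}\ell_n$. The worst-case regret is at least $R$, and we may assume $R<\infty$. Lemma \ref{loss} gives $\ell_n\gtrsim\E[(\phi_n-\phi^\circ)^2+v_n]$. Lemma \ref{small}(a) with $p=6$ then gives $\E\mathcal L_i\lesssim\ell_i+\tau_i^2\iota_i$. Applying \eqref{vT} to the estimator $\phi_n$, we obtain
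\begin{equation}\label{self}
\ell_n\gtrsim\Bigl(1+\sum_{i\le n}\iota_i+\tau_N^{-2}R\Bigr)^{-1},\qquad n\le N.
\end{equation}
The case $n=1$ shows that $R\gtrsim\tau_N$, and hence that $\tau_N^{-2}R\gtrsim1$.

Under (F), summing \eqref{self} gives
\[
R\gtrsim\sum_{n=0}^{N-1}\frac1{n\iota+\tau^{-2}R}\ge\frac1\iota\log\Bigl(1+\frac{z^2}{\iota R}\Bigr),\qquad z=\iota\tau\sqrt N=\Delta^4\sqrt N.
\]
If $\iota R\le z$, this yields $\iota R\gtrsim\log(1+z)$. If $\iota R>z$, the same inequality is immediate.

Under (S), summing gives $R\gtrsim N/(N^{1-\kappa}+\tau_N^{-2}R)$, and therefore $R\gtrsim\min\{N^\kappa,\tau_N\sqrt N\}$.

It remains to obtain the term $\log N$ for $m=1$. We repeat the argument along $\tilde w$. Theorem \ref{info} gives $\mathcal I_n\lesssim n$, so $\ell_n\gtrsim1/n$.
\end{proof}

The next result shows that the exponents in part (a) are not caused by the restriction to Gaussian policies. A \emph{general learner} may choose each $u_k$ as any randomized function of all earlier observations, including those of the current episode. Its regret $\Reg^\Delta_N$ is defined through the expected reward that it collects on the grid.

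\begin{theorem}\label{general}
In the setting of Theorem \ref{main}(a), let $H>0$ and $\Delta=T/\lceil N^\kappa\rceil$ with $\kappa>0$. As $N\to\infty$, the minimax value of $\Reg_N^\Delta$ over general learners is
\[
N^{\min\{4\kappa,\,1/2\}+o(1)}\quad\text{if }m\ge2,\qquad N^{\min\{3\kappa,\,(1/2-\kappa)^+\}+o(1)}\quad\text{if }m=1.
\]
\end{theorem}

\begin{proof}
Let $\mathcal R$ be the rate in Theorem \ref{main}(a). It has the stated exponents, so only the lower bound needs proof.

Inequality \eqref{total} holds for general learners. Apply \eqref{vT} to the projection of each $u_k/x_k$ onto $\Phi$, and sum over the steps of episode $n$. This proves \eqref{self} with $\ell_n$ replaced by $\E\mathcal L_n$ and $R$ by $\sum_{n\le N}\E\mathcal L_n$. The argument along $\tilde w$ carries over in the same way. Hence $\sup_\theta\sum_{n\le N}\E\mathcal L_n\gtrsim\mathcal R$. By Lemma \ref{small}(b), for every fixed $p\geq2$ and all $s>0$,
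\[
\mathcal R\lesssim s^{-2}\sup_\theta\Reg_N^\Delta+N(s^p+\Delta^p).
\]
Given $\nu>0$, take $s=N^{-\nu}$, and take $p$ so large that the last term tends to zero. Then $\sup_\theta\Reg_N^\Delta\gtrsim N^{-2\nu}\mathcal R$ for large $N$.
\end{proof}

\section{An Example}

\citet{HJZ} test their algorithm on the model with $m=1$ and $A=B=C=D=1$. Here $\phi^*=-2$ and $C(C+D\phi^*)=-1$, so the model is generic. Under the schedule of their theorem, its local minimax regret has order $\log N$.

With a constant step, the regret is not monotone in $\Delta$. It has order $\log N$ both for a fixed $\Delta\le\Delta_0$ and for $\Delta\le N^{-1/2}$. Between these regimes it rises to order $N^{3/8}$, at $\Delta\asymp N^{-1/8}$. A coarse grid supplies information for free, a very fine grid lets the learner cancel the noise, and an intermediate grid does neither well.

Now add a second Brownian motion by taking $C=(1,s)$ and $D=(1,0)$ with $0<s<1$. The optimal gain is unchanged and the model remains generic. The local minimax regret under the same schedule becomes $\sqrt N$. With a constant step, it already has order $\sqrt N$ for all $\Delta\le N^{-1/8}$.

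An Euler simulation with one step per action would miss the free information. It replaces the law of $X_g$ by a Gaussian law that depends only on $A+Bg$ and $|C+Dg|$, so that one gain never identifies $B$.

\section{Conclusions}

For scalar controls, we have determined the best local minimax rate under the protocol and regret criterion of \citet{HJZ}. The exponent $3/4$ is not forced by the diffusion model. The optimal rate depends on the grid and on the number of Brownian motions, and it ranges from $\log N$ to $\sqrt N$.

The results have three limitations. First, the lower bounds cover model-free and model-based learners alike, but our algorithm estimates the model and uses a known parameter ball. We do not show that a policy gradient method attains the same rates. Second, with several controls a single gain excites only one input direction, and we do not treat that case. Third, the powers of $\Delta$ may change at nongeneric models, where the Jacobian in Lemma \ref{chart} can be singular.

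\appendix
\section{Proofs of the Auxiliary Results}

\subsection{Cumulant Expansion}\label{cumproof}

\begin{proof}[Proof of Lemma \ref{cum}]
By It\^o's formula, the moments of $Z$ solve a triangular linear system of ordinary differential equations. The moments and cumulants are therefore entire functions of $(a,b,q,t)$. For the formal power series $\mathcal K=\sum_j\chi_j(t)z^j/j!$, the system reads
\[
\mathcal K_t=z(a+b\mathcal K_z)+\tfrac12z^2\bigl(q_0+q_1\mathcal K_z+q_2(\mathcal K_{zz}+\mathcal K_z^2)\bigr),\qquad\mathcal K|_{t=0}=0.
\]
Thus $\chi_1'=a+b\chi_1$ and $\chi_2'=2b\chi_2+q_0+q_1\chi_1+q_2(\chi_2+\chi_1^2)$, which gives the claims for $j\le2$. For $j\ge3$,
\[
\chi_j'=jb\chi_j+\binom j2\Bigl[q_1\chi_{j-1}+q_2\sum_{i=1}^{j-3}\binom{j-2}i\chi_{i+1}\chi_{j-1-i}\Bigr]+\binom j2q_2\bigl[\chi_j+2\chi_1\chi_{j-1}\bigr].
\]
By induction, the first bracket is $O(t^{j-2})$, and its coefficient of $t^{j-2}$ depends only on $q$. Hence $\chi_j=\gamma_j(q)t^{j-1}+O(t^j)$, and $c_j$ is smooth. The last bracket is $O(t^{j-1})$, and its coefficient of $t^{j-1}$ is free of $b$. Comparing the coefficients of $t^{j-2}$ and $t^{j-1}$ gives the stated form of $c_j$, together with
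\begin{align*}
2\gamma_3&=3q_1\gamma_2,&3\beta_3&=3\gamma_3+3q_1\beta_2,\\
3\gamma_4&=6q_1\gamma_3+12q_2\gamma_2^2,&4\beta_4&=4\gamma_4+6q_1\beta_3+24q_2\gamma_2\beta_2,\\
4\gamma_5&=10q_1\gamma_4+60q_2\gamma_2\gamma_3,&5\beta_5&=5\gamma_5+10q_1\beta_4+60q_2(\gamma_2\beta_3+\gamma_3\beta_2).
\end{align*}
The listed values follow from $\gamma_2=\beta_2=q_0$.
\end{proof}

\subsection{Smoothness of the Transition Density}\label{smooth}

For $\lambda_0,\lambda_1\in\R$ and $\lambda_2,\lambda_3,\lambda_4\in\R^m$, put $\varrho(s)=\int_0^se^{\lambda_1r}\dd r$ and $f=\lambda_3+\lambda_4\varrho$. Define
\[
F_\lambda=\lambda_0+U(1),\qquad\dd U=\lambda_1U\,\dd s+(f+\lambda_2U)^\top\dd W,\quad U(0)=0.
\]
Consider one transition of \eqref{sde} from $(x,u)$, with $\alpha=Ax+Bu$ and $\sigma=Cx+Du$. Subtracting the mean path and rescaling time shows that, for any $\omega>0$,
\begin{equation}\label{rep}
\frac{x(\Delta)-x}{\eps\omega}\overset{\text{law}}{=}F_\lambda,\qquad
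\lambda=\Bigl(\frac{\eps\alpha\varrho(1)}\omega,\ \Delta A,\ \eps C,\ \frac\sigma\omega,\ \frac{\Delta\alpha C}\omega\Bigr).
\end{equation}
The moments of $U(1)$ are bounded when $\lambda_1,\dots,\lambda_4$ are. Taking $\omega=|\sigma|+\Delta$, we obtain for bounded $g$ and fixed $p$ that
\begin{equation}\label{moment}
\|X_g-\E X_g\|_p\lesssim\eps(|C+Dg|+\Delta).
\end{equation}
Since $C\neq0$, we have $(\lambda_3,\lambda_4)=0$ in \eqref{rep} only if $\sigma=0$ and $\alpha=0$, in which case the state does not move.

\begin{lemma}\label{density}
On the set $\{(\lambda_3,\lambda_4)\ne0\}$, the variable $F_\lambda$ has a density $p_\lambda(y)$ that is $C^\infty$ in $(\lambda,y)$. The map $\lambda\mapsto\sqrt{p_\lambda}$ is $C^\infty$ with values in $L^2(\R)$, and its derivative is $\mathbf 1_{\{p_\lambda>0\}}\partial_\lambda p_\lambda/(2\sqrt{p_\lambda})$.
\end{lemma}

\begin{proof}
All bounds below are locally uniform in $\lambda$. The process $U$ and its $\lambda$-derivatives solve a triangular system of linear stochastic differential equations with deterministic coefficients. Hence $F_\lambda$ and all its $\lambda$-derivatives have bounded Malliavin--Sobolev norms of every order \citep[Section 2.2]{Nua}. The Malliavin derivative of $F_\lambda$ at time $s$ is
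\[
\mathcal E(1)\mathcal E(s)^{-1}\bigl(f(s)+\lambda_2U(s)\bigr),\qquad\mathcal E(s)=\exp\bigl((\lambda_1-\tfrac12|\lambda_2|^2)s+\lambda_2^\top W(s)\bigr).
\]

For $0<t\le1$ let $\bar f_t=\max_{s\le t}|f(s)|$. The function $f$ is affine in $\varrho$, and $\varrho'\asymp1$. Equivalence of norms on affine functions gives
\[
\bar f_t\asymp|\lambda_3|+t|\lambda_4|\gtrsim t,\qquad\int_0^t|f|^2\,\dd s\gtrsim t\bar f_t^2.
\]
The Burkholder--Davis--Gundy and Gr\"onwall inequalities give $\|\sup_{s\le t}|U(s)|\|_r\lesssim\sqrt t\,\bar f_t$ for every $r\ge2$. Outside an event of probability $O(t^{r/2})$, therefore,
\[
\int_0^1|f+\lambda_2U|^2\,\dd s\ge\frac12\int_0^t|f|^2\,\dd s-t|\lambda_2|^2\sup_{s\le t}U(s)^2\gtrsim t^3.
\]
The suprema of $\mathcal E$ and $1/\mathcal E$ have all moments. It follows that the Malliavin variance of $F_\lambda$ has bounded negative moments of every order.

We can now use the integration by parts formula \citep[Proposition 2.1.4]{Nua}. It states that, for each $k$ and each $\Xi$ with finite Malliavin--Sobolev norms of all orders, there is a variable $\Xi_k$ such that
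\[
\E[\varphi^{(k)}(F_\lambda)\,\Xi]=\E[\varphi(F_\lambda)\,\Xi_k]\qquad\text{for all }\varphi\in C_b^\infty.
\]
The moments of $\Xi_k$ are bounded in terms of the Malliavin--Sobolev norms of $\Xi$ and $F_\lambda$ and the negative moments above.

This has two consequences. First, every $\lambda$-derivative of $\E e^{itF_\lambda}$ decays faster than any power of $|t|$, so $p_\lambda(y)$ exists and is jointly smooth. Second, for each multi-index $\nu$ we have $\partial_\lambda^\nu\E\varphi(F_\lambda)=\E[\varphi(F_\lambda)H_\nu]$, where $H_\nu$ has bounded moments. That is,
\[
\partial^\nu_\lambda p_\lambda=h_\nu\,p_\lambda\quad\text{a.e.},\qquad h_\nu(y)=\E[H_\nu\mid F_\lambda=y].
\]

For $\delta>0$ consider $\sqrt{p_\lambda+\delta}-\sqrt\delta$, which is at most $\sqrt{p_\lambda}$. Each of its $\lambda$-derivatives of positive order is a linear combination of terms $(p_\lambda+\delta)^{1/2-k}\prod_{i=1}^k\partial^{\nu_i}p_\lambda$ with $k\ge1$. Such a term is dominated by $\sqrt{p_\lambda}\prod_i|h_{\nu_i}|$, whose $L^2$ norm is bounded by the H\"older and Jensen inequalities.

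By Taylor's formula, the regularized maps are therefore smooth into $L^2$, with derivatives of every order bounded uniformly in $\delta$. As $\delta\to0$, each derivative converges in $L^2$ by dominated convergence. The bound on the next derivative makes this convergence locally uniform in $\lambda$, which proves the lemma.
\end{proof}

\subsection{Analyzing $\bar J$ and $\bar J_\Delta$}

The \emph{loss} of an episode is its contribution to the regret, conditional on the past.

\begin{lemma}\label{loss}
Under either regret criterion, the policy $\mathcal N(\phi x,v)$ has loss $\gtrsim(\phi-\phi^\circ)^2+v$. For $v=0$ and bounded $\phi$, its loss is $\lesssim(\phi-\phi^\circ)^2$. Under (F), the feedback $\phi_\Delta^*x_k$ maximizes the expected reward on the grid, and any non-anticipative control has loss of order
\begin{equation}\label{gridloss}
\Delta\sum_{k<K}\bigl(H+Q(T-k\Delta)\bigr)\E z_k^2,\qquad z_k=u_k-\phi^*_\Delta x_k.
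\end{equation}
\end{lemma}

\begin{proof}
Let $y^*$ solve the equation in \eqref{Jbar} for the policy $(\phi^*,0)$. Then
\[
(y-y^*)'=\mu(\phi^*)(y-y^*)+|D|^2\bigl((\phi-\phi^*)^2y+v\bigr).
\]
Hence $y\ge y^*\gtrsim1$. Also $y\lesssim1$ if $v=0$ and $\phi$ is bounded. Integrating the equation gives both bounds for $\bar J$.

On the grid, let $X=X_{\phi^*_\Delta}$, so that $\E[X\eta]=0$ and $\E X^2=1+O(\Delta)$. Let $\bar x_k$ be the path under the gain $\phi^*_\Delta$, driven by the same noise. Both $\E x_k^2-\E\bar x_k^2$ and $\E(x_k-\bar x_k)^2$ solve $y_{k+1}=\E[X^2]\,y_k+\E[\eta^2]\,\E z_k^2$ with $y_0=0$. Therefore
\begin{equation}\label{gap}
\E x_k^2-\E\bar x_k^2=\E(x_k-\bar x_k)^2\asymp\Delta\sum_{i<k}\E z_i^2,
\end{equation}
which proves optimality and \eqref{gridloss}. For a Gaussian policy, $\E z_k^2=(\phi-\phi^*_\Delta)^2\E x_k^2+v$. Here $\E x_k^2\ge\E\bar x_k^2\gtrsim1$, and $\E x_k^2\lesssim1$ if $v=0$ and $\phi$ is bounded.
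\end{proof}

\subsection{Small States}

Information depends on $u_k/x_k$, whereas loss depends on $u_k-\phi^\circ x_k$. To compare the two, we need to control the visits of the state to a neighborhood of zero.

\begin{lemma}\label{small}
Let $\mathcal L$ be as in \eqref{L}, and fix $p\ge2$.
\begin{enumerate}
\item[(a)] Under the policy $\mathcal N(\phi x,v)$, we have $\E\mathcal L\lesssim(\phi-\phi^\circ)^2+v+\Delta^p$.
\item[(b)] Under (F) with $H>0$ and $\phi^\circ=\phi^*_\Delta$, any non-anticipative control with loss $\ell$ satisfies $\E\mathcal L\lesssim s^{-2}\ell+s^p+\Delta^p$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we may assume $|\phi-\phi^\circ|\le1$, since $\mathcal L\le T$. In (b) put $\phi=\phi^*_\Delta$. Let
\[
X^{(i)}=\xi_i+\phi\eta_i,\qquad\bar x_k=x_0\prod_{i<k}X^{(i)},\qquad\mathcal A_k=\bigl\{|X^{(i)}-1|\le\tfrac12\text{ for all }i<k\bigr\}.
\]
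By \eqref{moment}, Markov's inequality and a union bound, $\mathbb P(\mathcal A_k^c)\lesssim\Delta^p$ for $k\le K$. For a large constant $c$ and all real $r$,
\[
|r|^{-p}\mathbf 1_{\{|r-1|\le1/2\}}\le1-p(r-1)+c(r-1)^2.
\]
At $r=X^{(i)}$ the right side has expectation $1+O(\Delta)$. By independence,
\begin{equation}\label{neg}
\E\bigl[|\bar x_k|^{-p}\mathbf 1_{\mathcal A_k}\bigr]\lesssim1.
\end{equation}

(a) On $\mathcal A_k$ we have $x_k=\bar x_k(1+\sqrt v\,y_k)$, where $y_k=\sum_{i<k}\eta_i\zeta_i/\bar x_{i+1}$. The $\zeta_i$ are independent of the system noise. Using \eqref{neg} with exponent $2$,
\[
\E[y_k^2\mathbf 1_{\mathcal A_k}]\le4\sum_{i<k}\E[\eta_i^2]\,\E[\bar x_i^{-2}\mathbf 1_{\mathcal A_i}]\lesssim1.
\]
Distinguishing whether or not $\sqrt v|y_k|\le\frac12$, we find that on $\mathcal A_k$
\[
\min\{1,v\zeta_k^2/x_k^2\}\le4v\zeta_k^2/\bar x_k^2+4vy_k^2.
\]
The left side therefore has expectation $O(v+\Delta^p)$. Since $u_k/x_k-\phi^\circ=\phi-\phi^\circ+\sqrt v\,\zeta_k/x_k$, part (a) follows.

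(b) If $|x_k|\le s$, then $|\bar x_k|\le2s$ or $|x_k-\bar x_k|\ge s$. Hence
\[
\min\{1,z_k^2/x_k^2\}\le s^{-2}\bigl(z_k^2+(x_k-\bar x_k)^2\bigr)+\mathbf 1_{\{|\bar x_k|\le2s\}}.
\]
By \eqref{neg}, the last event has probability $O(s^p+\Delta^p)$. Multiply by $\Delta$, sum over $k$, and apply \eqref{gridloss} and \eqref{gap}.
\end{proof}

\end{document}
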